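# EFFICIENT SETS IN LINEAR VECTOR OPTIMIZATION. A SHORT PROOF OF TODOROV'S THEOREM

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Todorov proved that, for finitely many constraints, the linear vector optimization problems whose efficient and weakly efficient sets differ form a set of the first Baire category. This is proved here by linear algebra: all such problems lie in the zero set of one nonzero polynomial. The category statement is then extended to continuous constraints indexed by any compact Hausdorff space.

**0. Introduction.** This note gives a short proof of the main result of Todorov [1, Theorem 2.7]: when the number of constraints is finite, the efficient and weakly efficient sets coincide for most linear vector problems. The only earlier proof known to us is the one in [1]. It combines scalarization, lower semi-continuity of the feasible set and Fort's theorem [2] to obtain generic continuity of truncated solution mappings. It then uses cones of feasible directions and a perturbation of the objectives to contradict this continuity.

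None of these tools is needed below. The idea comes from the classical proof of Haar's uniqueness theorem in Chebyshev approximation [3,4], where one takes the midpoint of two solutions and counts the conditions active there. We apply it to the objectives and the constraints together.

We use the notation of [1]. Let $T$ be a nonempty compact Hausdorff space, let $N,l\ge 1$, and let

$$\Theta=C(T)^N\times C(T)\times\mathbf R^{Nl}$$

be the Banach space of triplets $\sigma=(B,b,P)$, with $\|\sigma\|=\|B\|_\infty+\|b\|_\infty+\|P\|$. Here $P$ consists of vectors $p_1,\dots,p_l\in\mathbf R^N$. The objective mapping and the feasible set of $\sigma$ are

$$P(x)=(\langle p_1,x\rangle,\dots,\langle p_l,x\rangle),$$

$$Z(\sigma)=\{x\in\mathbf R^N:\langle B(t),x\rangle\le b(t)\text{ for all }t\in T\}.$$

Inequalities between vectors are read coordinatewise.

**Definition 0.1.** *A point $x\in Z(\sigma)$ is p-efficient if no $y\in Z(\sigma)$ satisfies $P(y)\le P(x)$ and $P(y)\ne P(x)$. It is weakly p-efficient if no $z\in Z(\sigma)$ satisfies $\langle p_i,z\rangle<\langle p_i,x\rangle$ for all $i$.*

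**Definition 0.2.** *A triplet $\sigma$ is "nice" if its p-efficient and weakly p-efficient points are the same.*

Since p-efficiency implies weak p-efficiency, only the reverse implication is at issue. Sections 1 and 2 contain the whole proof of Todorov's theorem. Section 3 is a supplement which removes the assumption that $T$ is finite.

**1. Linear inequalities under the Haar condition.** We call a solution of a system of inequalities *strict* if it satisfies each of them strictly.

**Definition 1.1.** *A family $(a_1,\dots,a_m)$ of vectors in $\mathbf R^N$ satisfies the Haar condition if every subfamily with at most $N$ members is linearly independent.*

**Lemma 1.2.** *The families which violate the Haar condition form the zero set of a nonzero polynomial $D$ on $(\mathbf R^N)^m$.*

P r o o f. Put

$$D(a_1,\dots,a_m)=\prod_{J}\det\big(\langle a_i,a_j\rangle\big)_{i,j\in J},$$

where $J$ runs over the subsets of $\{1,\dots,m\}$ with $1\le |J|\le N$. Each factor is a Gram determinant, so it vanishes exactly when the vectors $a_j$, $j\in J$, are dependent. It equals $1$ when they are orthonormal. Thus $D$ is a product of nonzero polynomials. □

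**Lemma 1.3.** *Let $(a_1,\dots,a_m)$ satisfy the Haar condition and let $c_1,\dots,c_m\in\mathbf R$. If the system*

$$\langle a_j,z\rangle\le c_j,\qquad j=1,\dots,m,$$

*has two different solutions, then it has a strict solution.*

P r o o f. Let $x\ne y$ be solutions. Put $u=(x+y)/2$ and $J=\{j:\langle a_j,u\rangle=c_j\}$. For $j\in J$ the numbers $\langle a_j,x\rangle$ and $\langle a_j,y\rangle$ are at most $c_j$ and have mean $c_j$, so they are equal. Hence the vectors $a_j$, $j\in J$, lie in the $(N-1)$-dimensional space $(x-y)^\perp$. By the Haar condition there are fewer than $N$ of them, and consequently they are independent.

We can therefore find $h$ with $\langle a_j,h\rangle=-1$ for all $j\in J$ (take $h=0$ if $J$ is empty). For $\varepsilon>0$ the inequalities with $j\in J$ are strict at $u+\varepsilon h$. The finitely many others are strict at $u$, and remain so at $u+\varepsilon h$ when $\varepsilon$ is small. □

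**2. Coincidence of the efficient sets.** For $\sigma\in\Theta$ and $x\in Z(\sigma)$, the feasible points $z$ which are at least as good as $x$ are the solutions of the system

$$S(\sigma,x):\quad\begin{cases}\langle p_i,z\rangle\le\langle p_i,x\rangle, & i=1,\dots,l,\\ \langle B(t),z\rangle\le b(t), & t\in T.\end{cases}$$

The main result follows by applying Lemma 1.3 to this system.

**Theorem 2.1.** *Let $T=\{t_1,\dots,t_q\}$ be finite. If the family*

$$(p_1,\dots,p_l,B(t_1),\dots,B(t_q))$$

*satisfies the Haar condition, then $\sigma=(B,b,P)$ is "nice". The triplets which are not "nice" form a nowhere dense subset of $\Theta$, and in particular a set of the first Baire category.*

P r o o f. Assume the Haar condition and let $x$ be weakly p-efficient. By definition, $S(\sigma,x)$ has no strict solution. By Lemma 1.3 its only solution is $x$, so $x$ is p-efficient.

By Lemma 1.2, every triplet which is not "nice" therefore satisfies

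$$D(p_1,\dots,p_l,B(t_1),\dots,B(t_q))=0.$$

The left side is a nonzero polynomial on $\Theta=\mathbf R^{Nq}\times\mathbf R^q\times\mathbf R^{Nl}$, so its zero set is closed and has empty interior. □

**Remark 2.2.** The proof gives more than the statement in [1]. The exceptional set has Lebesgue measure zero, since it lies in the zero set of a nonzero polynomial. The sufficient condition is explicit and does not involve $b$. Under it, a weakly p-efficient point $x$ is the only feasible point with the value $P(x)$.

**3. Infinitely many constraints.** The same two lemmas, together with a standard approximation by partitions of unity, cover the semi-infinite case. Todorov returned to semi-infinite vector problems in [5]. We have not been able to consult that paper, and we claim no priority for the following statement.

**Theorem 3.1.** *For every nonempty compact Hausdorff space $T$, the triplets which are not "nice" form a set of the first Baire category in $\Theta$.*

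P r o o f. For $k=1,2,\dots$ let $E_k$ consist of those $\sigma$ for which there are $x\in Z(\sigma)$ and a solution $y$ of $S(\sigma,x)$ such that

$$\|x\|\le k,\qquad \|y\|\le k,\qquad \|x-y\|\ge 1/k,$$

while $S(\sigma,x)$ has no strict solution. A triplet which is not "nice" lies in some $E_k$: take for $x$ a weakly p-efficient point which is not p-efficient. It suffices to show that each $E_k$ is closed and has empty interior.

Let $\sigma_n\in E_k$ converge to $\sigma$, and let $x_n,y_n$ be corresponding points. After passing to a subsequence, $x_n\to x$ and $y_n\to y$. Then $x\in Z(\sigma)$, the point $y$ solves $S(\sigma,x)$, and the three displayed bounds hold. Suppose that $z$ is a strict solution of $S(\sigma,x)$. Since $T$ is compact, the slacks of the inequalities at $z$ have a positive lower bound. Hence $z$ is a strict solution of $S(\sigma_n,x_n)$ for large $n$, which is impossible. Thus $\sigma\in E_k$, and $E_k$ is closed.

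Now fix any $\sigma=(B,b,P)$ and $\delta>0$. Cover $T$ by open sets $U_1,\dots,U_q$ on each of which $B$ and $b$ oscillate by less than $\delta$. After passing to a minimal subcover, each $U_j$ contains a point $t_j$ which lies in no other member. Take continuous functions $\varphi_j\ge0$ with sum $1$ such that $\varphi_j$ vanishes outside $U_j$. Then $\varphi_j(t_j)=1$.

By Lemma 1.2 there is a family $(p'_1,\dots,p'_l,v_1,\dots,v_q)$ satisfying the Haar condition, with $\|P'-P\|<\delta$ and $\|v_j-B(t_j)\|<\delta$ for all $j$. Define $\sigma'=(B',b',P')$ by

$$B'(t)=\sum_{j=1}^q\varphi_j(t)v_j,\qquad b'(t)=\sum_{j=1}^q\varphi_j(t)b(t_j).$$

Then $\|\sigma'-\sigma\|\le4\delta$. The constraint of $\sigma'$ with index $t_j$ is $\langle v_j,z\rangle\le b(t_j)$, and every other constraint is a convex combination of these $q$. So, for each $x\in Z(\sigma')$, deleting the other constraints from $S(\sigma',x)$ changes neither its solutions nor its strict solutions. Lemma 1.3 applies to the remaining finite system and gives $\sigma'\notin E_k$. As $\sigma$ and $\delta$ were arbitrary, $E_k$ has empty interior. □
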